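# A square-root law for the threshold prediction of weighted Weiss-Weinstein bounds in Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian "large-error" bounds are used to locate the signal-to-noise ratio (SNR) at which estimation starts to succeed. We determine how wrong this prediction can be for the weighted Weiss-Weinstein bounds of Chaumette, Renaux and El Korso. The setting is the Gaussian model with parameterized mean in dimension $N$, with an arbitrary prior and an estimand in $[0,1]$. Let $W$ be the bound with exponent $1/2$, all test points, and the best weight depending on the parameter only. The minimum mean square error (MMSE) at SNR $\kappa\rho$ never exceeds $W(\rho)+1/(2\kappa)+2N/\kappa^2$. For $\varepsilon\le10^{-3}$, the worst-case SNR factor between $W\le\varepsilon$ and $\mathrm{MMSE}\le25\varepsilon$ is $\sqrt{N\ln(1/\varepsilon)}+\ln(1/\varepsilon)$, up to absolute constants. For fixed $\varepsilon$, other exponents and weights depending on the likelihood ratio of two points improve this worst case by at most a factor of order $\ln N$. Single-shift bounds and the binary Ziv-Zakai bound can be wrong by a factor of order $N$.

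## I. Introduction

The posterior mean minimizes the mean square error (MSE), but its MSE is an integral over the observation space that is seldom available. Bayesian lower bounds replace it with quantities that are easier to compute [2]. In non-linear problems their main use is to locate the threshold, that is, the SNR beyond which outliers no longer dominate the error.

The "large-error" bounds designed for this purpose come from binary testing, as in the Ziv-Zakai bound (ZZB) [3], or from the covariance inequality, as in the Bobrovsky-Zakai bound (BZB) and the Weiss-Weinstein bound (WWB) [4]–[6]. Chaumette, Renaux and El Korso [1] inserted a weight function in the last two, on an arbitrary support, hoping for more tightness in the threshold region. In their single tone experiments the weights changed the height of the curves but not the threshold. This raises a basic question. With the best weights and all test points, how far from the truth can the predicted threshold be?

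Earlier tightness results concern low or high noise limits and conditions for equality [7], [8], or particular models, such as Merhav's comparison of the WWB with the phase transitions of delay estimation [9]. For testing pure noise against a set of signals, a recent preprint [10] compares the Hellinger affinity with an optimized second moment, at a constant factor in signal strength. We know of no worst-case answer for estimation.

The main contribution of the present paper is such an answer for white Gaussian noise in dimension $N$ and a bounded estimand. At a fixed small MSE level:

- The optimally weighted WWB with exponent $1/2$ misses the threshold by at most $5\log_{10}N+O(1)$ dB, whatever the prior and the mean function, and this is attained (Propositions 1 and 2). We also find the exact order of the dependence on the MSE level and on the number of signals.
- Every covariance bound built from two-point likelihood ratios misses it by $5\log_{10}N-O(\log\log N)$ dB for a tone with unknown signs (Proposition 3).
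- Single-shift bounds and the binary ZZB can miss it by $10\log_{10}N-O(1)$ dB (Proposition 4).

The guarantee is proved by turning a small value of the bound into an actual estimator. The dual of the weight optimization is Personick's problem of quantum estimation [11], and its solution is a bounded operator. We estimate the quadratic form of this operator without bias, using Bargmann's isometry [12]; Hermite expansions are a standard tool for such functionals [13]. The variance that we find has a finite-dimensional analogue in the work of Grier, Pashayan and Schaeffer on pure quantum states [14]. The lower bounds on the MMSE in our examples use Ingster's second moment computation [15].

## II. A class of weighted bounds of the Weiss-Weinstein family

Throughout, $z$ is a standard real Gaussian vector and $w$ is a standard circular complex Gaussian vector, with $E|w_i|^2=1$. We write $u\cdot v=\sum u_iv_i$, without conjugation, and $\|Y\|_p=(E|Y|^p)^{1/p}$ for a random variable $Y$.

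### A. Definitions and assumptions

- **A1)** The parameter $\theta$ has an arbitrary prior $\pi$ on a standard Borel space. It may include nuisance parameters.
- **A2)** The observation is $x=\sqrt\rho\,m(\theta)+z\in\mathbb R^N$, where $m$ is measurable and $\rho>0$ is the SNR. The function $m$ takes at most $M$ values, $2\le M\le\infty$.
- **A3)** The estimand $g(\theta)$ is measurable and takes values in $[0,1]$.

The complex model of [1], with $n$ samples and noise variance $\sigma^2$, is the case $N=2n$, $\rho=2/\sigma^2$. The minimum MSE for estimating $g(\theta)$ is denoted by $\mathrm{MMSE}(\rho)$. It is nonincreasing in $\rho$ and at most $1/4$.

### B. Background on covariance inequality

For a function $\psi(x,\theta)$ with $0<E\psi^2<\infty$, put $\mathrm{BLB}(\psi)=E[g\psi]^2/E\psi^2$. By the Cauchy-Schwarz inequality, for any square integrable $f(x,\theta)$,

$$
E[f\psi]=0\quad\Longrightarrow\quad \mathrm{BLB}(\psi)\le E(g-f)^2. \tag{1}
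$$

If $E[\psi|x]=0$, one may take $f=E[g|x]$, so $\mathrm{BLB}(\psi)$ is a lower bound on the MMSE [5]. For a scalar parameter with a density, the modified bounds of [1] use a shift $h$, an exponent $s$ and a weight $q$:

$$
\psi(x,\theta)=\frac{t(x,\theta+h)-t(x,\theta)}{p(x,\theta)},\qquad t(x,\theta)=q(x,\theta)\,p(x,\theta)^s\,p(x,\theta-h)^{1-s}. \tag{2}
$$

Here $t$ is set to zero unless both $\theta$ and $\theta-h$ lie in the support. The value $s=1$ gives the modified BZB.

### C. The bounds under study

Let $\Lambda=p(x|\theta')/p(x|\theta)$. For an antisymmetric weight $a\in L^2(\pi\otimes\pi)$, set

$$
\psi_a(x,\theta)=\int a(\theta,\theta')\sqrt\Lambda\;\pi(d\theta').
$$

In the scalar case this is the integral over $h>0$ of the functions (2) with $s=1/2$ and $q(\theta)=a(\theta-h,\theta)\sqrt{p(\theta)p(\theta-h)}$. The resulting bound involves only the Bhattacharyya kernel

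$$
K(\theta,\theta')=\exp\big(-\rho\|m(\theta)-m(\theta')\|^2/8\big).
$$

With $\theta,\theta',\theta''$ independent of law $\pi$, and $0/0=0$, its best value is

$$
W(\rho)=\sup_a\frac{E[g(\theta)a(\theta,\theta')K(\theta,\theta')]^2}{E[a(\theta,\theta')a(\theta,\theta'')K(\theta',\theta'')]}. \tag{3}
$$

No integration over $x$ is needed. Lemma 1 in the Appendix gives the supremum in terms of the eigendecomposition of $K$.

We also consider a much larger class. A square integrable $\psi$ is called *pairwise* if

$$
\psi(x,\theta)=\int\chi(\theta,\theta',\Lambda)\,\nu(\theta,d\theta'),\qquad \chi(\theta,\theta',\Lambda)=-\Lambda\,\chi(\theta',\theta,1/\Lambda), \tag{4}
$$

where $\mu=\pi(d\theta)\nu(\theta,d\theta')$ is a symmetric $\sigma$-finite measure and $\int(E_{x|\theta}\chi^2)^{1/2}d\mu<\infty$. These conditions imply $E[\psi|x]=0$.

Subject to this integrability, the class contains all combinations of the functions (2), with any shifts and exponents, whose weights depend on $x$ at most through the likelihood ratio of the two points. Thus it covers the multiple test point WWB [5] and the Reuven-Messer bound [6]. Let $\overline W(\rho)$ be the supremum of $\mathrm{BLB}(\psi)$ over pairwise $\psi$. Then

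$$
W(\rho)\le\overline W(\rho)\le \mathrm{MMSE}(\rho).
$$

### D. Worst-case threshold error

Fix $0<\varepsilon\le10^{-3}$. For a bound $B$, let $\Gamma_B(N,M,\varepsilon)$ be the infimum of the $\kappa$ such that, for every model satisfying A1)–A3) and every $\rho$,

$$
B(\rho)\le\varepsilon\quad\Longrightarrow\quad \mathrm{MMSE}(\kappa\rho)\le25\,\varepsilon .
$$

Thus $10\log_{10}\Gamma_B$ is the margin, in dB, that must be added to the threshold predicted by $B$ to make it safe in all models. We use the abbreviations

$$
\ell=\ln(1/\varepsilon),\qquad \gamma=\ell+\min\{\sqrt{N\ell},\ \ln M\}.
$$

## III. The square-root law

### A. A guarantee for every model

**Proposition 1.** Under A1)–A3), for all $\rho,\kappa>0$,

$$
\mathrm{MMSE}(\kappa\rho)\le W(\rho)+\frac1{2\kappa}+\frac{2N}{\kappa^2}. \tag{5}
$$

Moreover, if $0<\varepsilon\le1/16$ and $\kappa\ge3400\,\gamma$, then

$$
\sqrt{\mathrm{MMSE}(\kappa\rho)}\le4\sqrt{W(\rho)}+\sqrt\varepsilon. \tag{6}
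$$

*Proof:* see Appendices A to C.

Inequality (5) has constant one in front of the bound and is suited to moderate MSE values. Inequality (6) reaches small MSE values at a logarithmic cost.

The origin of $\sqrt N$ is as follows. A small value of $W$ yields a smooth function $H$ of the noiseless signal that is close to $g$. Its gradient and Hessian are bounded in operator norm. The unbiased estimator of $H$ has variance

$$
\frac{\|\nabla H\|^2}{\kappa}+\frac{\|\nabla^2H\|_F^2}{2\kappa^2}+\cdots,
$$

and $\|\nabla^2H\|_F^2=O(N)$. So the estimator succeeds at $\kappa\approx\sqrt N$, although recovering the signal itself may require $\kappa\approx N$.

### B. Exact order of the worst case

**Proposition 2.** For all $N\ge1$, $2\le M\le\infty$ and $0<\varepsilon\le10^{-3}$,

$$
\frac{\gamma}{100}\le\Gamma_W(N,M,\varepsilon)\le3400\,\gamma. \tag{7}
$$

*Proof:* the upper bound follows from (6). For the lower bound see Appendix D.

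The constants have not been optimized. The term $\ln M$ comes from a union bound; it is the term $\sqrt{N\ell}$ that holds for arbitrary signal sets.

## IV. Application to other bounds

### A. A tone with unknown signs

Consider a tone whose frequency index $j$ is uniform on a grid of $L\ge2$ orthogonal frequencies. It is observed during $T$ blocks, with an independent unknown sign in each block. After projection on the grid,

$$
N=LT,\qquad\theta=(j,\xi),\qquad m(\theta)=e_j\otimes\xi/\sqrt T,\qquad g(\theta)=g_j\in[0,1], \tag{8}
$$

where $\xi$ is uniform on $\{\pm1\}^T$ and $e_1,\dots,e_L$ is the standard basis. Here $\rho$ is the total SNR.

**Proposition 3.** In the model (8), for all $\rho>0$,

$$
\overline W(\rho)\le3Ne^{-\rho/8},\qquad \mathrm{MMSE}(\rho)\ge\operatorname{Var}(g)-\tfrac12\sqrt{e^{\rho^2/(2T)}-1}. \tag{9}
$$

Consequently, for $N\ge2$ and $0<\varepsilon\le10^{-3}$,

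$$
\frac{\sqrt N}{28\ln(3N/\varepsilon)}\le\Gamma_{\overline W}(N,\infty,\varepsilon)\le3400\,(\ell+\sqrt{N\ell}). \tag{10}
$$

*Proof:* see Appendix E.

Note that:

- The true threshold in (8) is at least of order $\sqrt T$, which is the loss due to noncoherent integration. Every pairwise bound collapses at an SNR of order $\ln N$.
- The proof applies unchanged to a scalar uniform $\theta$, with $m$ and $g$ constant on subintervals.
- The result does not cover weights with unrestricted dependence on $x$, or bounds formed after integrating $\xi$ out of the likelihood.

### B. Single-shift bounds and the Ziv-Zakai bound

For $g(\theta)=\theta$, the binary ZZB with valley filling is [3]

$$
\mathrm{ZZB}=\frac12\int_0^\infty h\,\sup_{h'\ge h}\iint\min\{p(x,\theta),p(x,\theta+h')\}\,dx\,d\theta\;dh .
$$

**Proposition 4.** Let $0<\delta\le10^{-2}$, let $\theta$ be uniform on $[0,\delta]\cup[1-\delta,1]$, and let $g(\theta)=\theta$. For all large $N$ there is a mean function such that:

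- for all $\rho$, the ZZB and every bound (2) with one shift and an arbitrary weight $q(x,\theta)$ are at most $e^{-\rho/8}+\delta^2$;
- $\mathrm{MMSE}(N/40)\ge1/5$.

*Proof:* see Appendix F.

Taking $\delta^2\le\varepsilon/2$, the worst-case threshold error of these bounds is at least $N/(320\ln(2/\varepsilon))$ for large $N$. So the $\sqrt N$ guarantee cannot be obtained from one shift, however the weight is chosen.

## V. Conclusion

For Gaussian models with parameterized mean and a bounded estimand, the optimally weighted WWB with exponent $1/2$ predicts the threshold within a factor of order $\sqrt N$ at any fixed small MSE level. This order is exact, and no pairwise bound improves it by more than a factor of order $\ln N$.

Two questions remain open. The first is the exact logarithmic factor in (10). The second is whether weights involving three or more likelihoods can reduce the worst case to a power of $\ln N$.

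## VI. Appendix

Let $\varphi_u\in L^2(\mathbb R^N)$ be the square root of the density of $\mathcal N(u,I)$. Then $\langle\varphi_u,\varphi_v\rangle=e^{-\|u-v\|^2/8}$. We write $u_\theta=\sqrt\rho\,m(\theta)$ and $\varphi_\theta=\varphi_{u_\theta}$. Operators act on the real space $L^2(\mathbb R^N)$.

### A. Dual form of the bound

The operator with kernel $K$ on $L^2(\pi)$ is positive and of trace one. Let $(b_i)$ be an orthonormal eigenbasis, with eigenvalues $\lambda_i\ge0$, and put $G_{ij}=E[g\,b_ib_j]$. Terms with $\lambda_i=\lambda_j=0$ are omitted below.

**Lemma 1.** One has

$$
W(\rho)=\min_A E\|(A-g(\theta))\varphi_\theta\|^2=\frac12\sum_{i,j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}\,G_{ij}^2 . \tag{11}
$$

The minimum is over bounded self-adjoint operators, and it is attained by an operator with $0\le A\le I$.

The middle expression is Personick's risk [11], and the last is a quarter of a quantum Fisher information [16]. We use the identity only as a tool.

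*Proof.* Put $\Psi_a(\theta)=\int a(\theta,\theta')\varphi_{\theta'}\,\pi(d\theta')$. The ratio in (3) equals $E[g\langle\varphi_\theta,\Psi_a\rangle]^2/E\|\Psi_a\|^2$. Antisymmetry of $a$ gives $E\langle A\varphi_\theta,\Psi_a\rangle=0$ for self-adjoint $A$. By Cauchy-Schwarz, $W\le E\|(A-g)\varphi_\theta\|^2$ for every such $A$.

Call the last sum in (11) $V$. The singular value decomposition gives $\varphi_\theta=\sum_i\sqrt{\lambda_i}\,b_i(\theta)\,\eta_i$, where the $\eta_i$ with $\lambda_i>0$ are orthonormal. On their span define

$$
A_{ij}=\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}\,G_{ij},
$$

and set $A=0$ on the orthogonal complement. For a finite real sequence $(c_i)$,

$$
\sum_{i,j}c_ic_jA_{ij}=\int_0^\infty E\Big[g\Big(\sum_ic_i\sqrt{2\lambda_i}\,e^{-\lambda_it}b_i\Big)^2\Big]dt\in\Big[0,\sum_ic_i^2\Big].
$$

Hence $0\le A\le I$. Expanding in the bases,

$$
E\|A\varphi_\theta\|^2=E[g\langle\varphi_\theta,A\varphi_\theta\rangle]=\sum_{i,j}\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}G_{ij}^2,\qquad Eg^2=\sum_{i,j}\frac{\lambda_i+\lambda_j}2G_{ij}^2 .
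$$

Therefore $E\|(A-g)\varphi_\theta\|^2=V$.

Finally, take

$$
a(\theta,\theta')=\sum_{i,j\le n}a_{ij}\,b_i(\theta)b_j(\theta'),\qquad a_{ij}=\frac{\lambda_j-\lambda_i}{\lambda_i+\lambda_j}\,G_{ij}.
$$

Then $E[g\langle\varphi_\theta,\Psi_a\rangle]=\sum a_{ij}\lambda_jG_{ij}$ and $E\|\Psi_a\|^2=\sum a_{ij}^2\lambda_j$. After symmetrization in $(i,j)$, both equal the partial sum of $V$ over $i,j\le n$. Letting $n$ grow gives $W\ge V$. ∎

### B. Unbiased estimation of a quadratic form

The next lemma is Bargmann's isometry [12].

**Lemma 2.** Fix $\kappa>0$ and $u\in\mathbb R^N$. If $Ef(u+z/\sqrt\kappa)^2<\infty$, then $F(v)=Ef(v+z/\sqrt\kappa)$ extends to an entire function on $\mathbb C^N$, and

$$
Ef(u+z/\sqrt\kappa)^2=E|F(u+w/\sqrt\kappa)|^2. \tag{12}
$$

Conversely, every entire $F$ that is real on $\mathbb R^N$ and makes the right side finite arises in this way. The function $F$ determines $f$ almost everywhere. So if the right side is finite for every $u$, a single $f$ satisfies (12) for every $u$.

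*Proof.* The orthonormal Hermite polynomials satisfy $Eh_\alpha(z+v)=v^\alpha/\sqrt{\alpha!}$, and the monomials $w^\alpha/\sqrt{\alpha!}$ are orthonormal. The correspondence is therefore

$$
f(u+z/\sqrt\kappa)=\sum c_\alpha h_\alpha(z)\quad\longleftrightarrow\quad F(u+v/\sqrt\kappa)=\sum c_\alpha v^\alpha/\sqrt{\alpha!},
$$

and both sides of (12) equal $\sum c_\alpha^2$. Uniqueness of $f$ follows from uniqueness of the two-sided Laplace transform. ∎

For a bounded self-adjoint $A$, put $H_A(u)=\langle\varphi_u,A\varphi_u\rangle$. Let $d_j=\binom{N+j-1}{j}$, the dimension of the space of symmetric tensors of order $j$.

**Lemma 3.** The function $H_A$ extends to an entire function.

(i) Its homogeneous Taylor term $H_n$ of degree $n$, at any real point, satisfies

$$
E|H_n(w)|^2\le(n+1)\,d_{\lfloor n/2\rfloor}\,\|A\|^2 .
$$

(ii) If $0\le A\le I$, $p\ge1$ is an integer and $\kappa\ge1700\sqrt{p^2+2Np}$, then for every real $u$,

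$$
\|H_A(u+w/\sqrt\kappa)-H_A(u)\|_{2p}\le1/16 .
$$

*Proof of (i).* Translations are unitary on $L^2(\mathbb R^N)$, so we may expand at $0$. Assume $\|A\|\le1$ and put $y=v/2$. The Hermite generating function gives

$$
\varphi_v=e^{-y\cdot y/2}\sum_\alpha\frac{y^\alpha}{\sqrt{\alpha!}}\,h_\alpha\varphi_0 .
$$

Identify the span of the $h_\alpha\varphi_0$ with $|\alpha|=j$ with the symmetric tensors of order $j$, so that the degree $j$ part of the sum is $y^{\otimes j}/\sqrt{j!}$. Let $A_{jk}$ be the corresponding blocks of $A$, extended by zero to all tensors. They have norm at most one, and

$$
H_A(v)=e^{-y\cdot y}\sum_{j,k}\frac{y^{\otimes j}\cdot A_{jk}\,y^{\otimes k}}{\sqrt{j!\,k!}}=\sum_{j,k}y^{\otimes j}\cdot C_{jk}\,y^{\otimes k},
$$

where

$$
C_{jk}=\sum_{l\le\min(j,k)}\frac{(-1)^l\,A_{j-l,k-l}\otimes I^{\otimes l}}{l!\sqrt{(j-l)!\,(k-l)!}}.
$$

By Cauchy-Schwarz,

$$
\|C_{jk}\|\le\frac1{\sqrt{j!\,k!}}\sum_l\sqrt{\binom jl\binom kl}\le\frac{2^{(j+k)/2}}{\sqrt{j!\,k!}} .
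$$

The series thus converges absolutely on $\mathbb C^N$, locally uniformly.

Let $j+k=n$. We may compress $C_{jk}$ to symmetric tensors on both sides. Its rank is then at most $d_{\lfloor n/2\rfloor}$, so its Frobenius norm is at most $d_{\lfloor n/2\rfloor}^{1/2}\|C_{jk}\|$.

Any tensor $C$ of order $n$ satisfies $E|C\cdot w^{\otimes n}|^2\le n!\,\|C\|_F^2$, with equality for symmetric $C$. At $y=w/2$, the $(j,k)$ term therefore has $L^2$ norm at most $\big(2^{-n}\binom nj d_{\lfloor n/2\rfloor}\big)^{1/2}$. Summing over $j$ and using $\sum_j\binom nj^{1/2}\le\sqrt{(n+1)2^n}$ proves (i).

*Proof of (ii).* Let $B=A-H_A(u)I$, so that $\|B\|\le1$ and $H_B(u)=0$. The map $\varphi_{\sqrt p\,v}\mapsto\varphi_v^{\otimes p}$ preserves inner products. Since the $\varphi_v$ span a dense subspace, it extends to an isometry $U$. With $B_p=U^*B^{\otimes p}U$, we get

$$
H_B(v)^p=H_{B_p}(\sqrt p\,v),\qquad\|B_p\|\le1 .
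$$

This function vanishes to order $p$ at $v=u$. Homogeneous polynomials of different degrees in $w$ are orthogonal, so (i) gives

$$
E|H_B(u+w/\sqrt\kappa)|^{2p}\le\sum_{n\ge p}(n+1)\,d_{\lfloor n/2\rfloor}\,(p/\kappa)^n .
$$

We have $d_j\le(e(1+N/j))^j$, and the right side increases with $j$. Hence $d_{\lfloor n/2\rfloor}\le(e(1+2N/p))^{n/2}$ for $n\ge p$. Since $n+1\le2^n$, the sum is at most $\sum_{n\ge p}\tau^n$, where

$$
\tau=2\sqrt{e(p^2+2Np)}/\kappa\le1/512 .
$$

Finally, $\sum_{n\ge p}\tau^n\le(2\tau)^p\le16^{-2p}$. ∎

### C. Proof of Proposition 1

Let $0\le A\le I$ be the minimizer in Lemma 1. Put $\sigma(\theta)=\|(A-g(\theta))\varphi_\theta\|$, so that $E\sigma^2=W(\rho)$. At SNR $\kappa\rho$, the rescaled observation is $y=u_\theta+z/\sqrt\kappa$.

**Step 1: proof of (5).** We may assume $\kappa\ge2\sqrt N$, since otherwise the right side of (5) exceeds $1/4$. Apply Lemma 3(i) to $A-I/2$, whose norm is at most $1/2$, and use $d_j\le N^j$. By Lemma 2, there is one estimator $f(y)$ with mean $H_A(u)$ at every $u$. Its variance is at most

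$$
\frac14\sum_{n\ge1}(n+1)N^{\lfloor n/2\rfloor}\kappa^{-n}\le\frac14\Big(\frac2\kappa+\sum_{j\ge1}(3j+2)\Big(\frac N{\kappa^2}\Big)^j\Big)\le\frac1{2\kappa}+\frac{2N}{\kappa^2}.
$$

Its bias at $\theta$ is $\langle\varphi_\theta,(A-g(\theta))\varphi_\theta\rangle$, which is at most $\sigma(\theta)$ in absolute value. Averaging over $\theta$ proves (5).

**Step 2: a test for each projector.** Suppose that $\kappa\ge3400\gamma$. Let $P$ be an orthogonal projector. We construct $f_P(y)\in[0,1]$ such that, at every signal $u=u_\theta$,

$$
H_P(u)\le\tfrac1{16}\ \Rightarrow\ \|f_P(y)\|_2\le\sqrt\varepsilon,\qquad H_P(u)\ge\tfrac{15}{16}\ \Rightarrow\ \|1-f_P(y)\|_2\le\sqrt\varepsilon. \tag{13}
$$

*Case $\sqrt{N\ell}\le\ln M$.* Put $r=\lceil\ln(1/(16\varepsilon))\rceil$ and $p=2r+1$. Then $p\le2\ell$, so $\kappa\ge1700\sqrt{p^2+2Np}$. We use the usual majority polynomial, of degree $p$:

$$
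R(s)=\frac{(2r+1)!}{r!^2}\int_0^st^r(1-t)^r\,dt .
$$

For complex $s$ it satisfies

$$
R(s)+R(1-s)=1,\qquad|R(s)|\le2\cdot4^r\,|s|^{r+1}(1+|s|)^r .
$$

By Lemma 3(ii), the function $F=R\circ H_P$ makes (12) finite at every $u$. Let $f$ be its unbiased estimator.

If $H_P(u)\le1/16$, then $S=H_P(u+w/\sqrt\kappa)$ satisfies $\|S\|_{2p}\le1/8$. By (12) and Hölder's inequality,

$$
\|f(y)\|_2=\|R(S)\|_2\le2\cdot4^r\,8^{-(r+1)}(9/8)^r=\tfrac14(9/16)^r\le\tfrac14e^{-r/2}\le\sqrt\varepsilon .
$$

If $H_P(u)\ge15/16$, apply the same argument to $1-F=R(1-H_P)$. Clipping $f$ to $[0,1]$ gives (13).

*Case $\ln M<\sqrt{N\ell}$.* Here $\kappa\ge3(\ell+\ln M)$. Since $\|2P-I\|\le1$,

$$
|H_P(u)-H_P(u')|\le\|\varphi_u-\varphi_{u'}\|\le\|u-u'\|/2 .
$$

The two sets of signals in (13) are therefore at distance at least $7/4$. The nearest neighbour test between them has error probability at most $Me^{-49\kappa/128}\le\varepsilon$. This gives (13).

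**Step 3: proof of (6).** For an integer $J$, let $c_i=(i-\frac12)/J$ for $1\le i\le J$. Let $P_i$ be the spectral projector of $A$ on $(c_i,1]$, and set

$$
\hat g(y)=\frac1J\sum_{i=1}^Jf_{P_i}(y).
$$

Fix $\theta$. The spectral measure of $A$ in the unit vector $\varphi_\theta$ has second moment $\sigma^2$ about $g$. By Chebyshev's inequality, $H_{P_i}(u_\theta)\le1/16$ if $c_i>g+4\sigma$, and $H_{P_i}(u_\theta)\ge15/16$ if $c_i<g-4\sigma$. For these indices, (13) gives

$$
\|f_{P_i}(y)-1_{\{g>c_i\}}\|_2\le\sqrt\varepsilon .
$$

At most $4\sigma J+1$ other indices lie on each side of $g$. Their errors belong to $[0,1]$ on one side and to $[-1,0]$ on the other. Together they contribute at most $4\sigma+1/J$ to $\hat g$ in absolute value. Also $|J^{-1}\sum_i1_{\{g>c_i\}}-g|\le1/J$. Hence

$$
\big(E_{y|\theta}(\hat g-g)^2\big)^{1/2}\le4\sigma(\theta)+\sqrt\varepsilon+2/J .
$$

Take the $L^2(\pi)$ norm and let $J\to\infty$. ∎

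### D. Lower bound in Proposition 2

We may assume that $M$ is finite; for $M=\infty$, use any finite value with $\ln M\ge\sqrt{N\ell}$.

Let $\pi_1=100\varepsilon\le0.1$ and $\pi_0=1-\pi_1$. With probability $\pi_0$, put $g=0$ and $m=0$. With probability $\pi_1$, put $g=1$ and draw $m$ uniformly from a list $c_1,\dots,c_{M-1}$ of unit vectors.

In Lemma 1, take for $A$ the projector on the orthogonal complement of $\varphi_0$. This gives $W(\rho)\le\pi_1e^{-\rho/4}$, so $W(20)\le\varepsilon$.

At SNR $\rho'$, let $Q_0,Q_1$ be the laws of $x$ given $g=0,1$, and let $Z=dQ_1/dQ_0$. By Jensen's inequality,

$$
\mathrm{MMSE}(\rho')=E_{Q_1}\frac{\pi_0\pi_1}{\pi_0+\pi_1Z}\ge\frac{\pi_0\pi_1}{\pi_0+\pi_1D},\qquad D=E_{Q_1}Z=\frac1{(M-1)^2}\sum_{i,j}e^{\rho'c_i\cdot c_j}.
$$

We always have $D\le e^{\rho'}$. If the $c_i$ are independent and uniform on $\{\pm N^{-1/2}\}^N$, the expectation of $D$ is at most

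$$
\frac{e^{\rho'}}{M-1}+\cosh(\rho'/N)^N\le\frac{e^{\rho'}}{M-1}+e^{\rho'^2/(2N)} .
$$

Put $\ell'=\ln(1/\pi_1)$ and

$$
\rho'=\max\Big\{\ell',\ \min\big\{\ell'+\ln(M-1),\ \sqrt{2N\ell'}\big\}\Big\}.
$$

Some list then has $D\le2/\pi_1$. For this list,

$$
\mathrm{MMSE}(\rho')\ge(0.9/2.9)\,\pi_1>25\varepsilon .
$$

Since $\ell'\ge\ell/3$ and $\ell'\ge\ln2$,

$$
\rho'\ge\max\big\{\ell/3,\ 0.8\min\{\ln M,\sqrt{N\ell}\}\big\}\ge\gamma/5 .
$$

Thus $\Gamma_W\ge\rho'/20\ge\gamma/100$. ∎

### E. Proof of Proposition 3

We construct a function $f_\theta(x)$ that is close to $g(\theta)$ and orthogonal to every pairwise $\psi$. It depends on $\theta$, so it is not an estimator, but (1) applies to it.

**Step 1: a sufficient condition for orthogonality.** Suppose that $\sup_\theta E_{x|\theta}f_\theta^2<\infty$, and let $F_\theta(v)=Ef_\theta(v+z)$. Suppose that, for all $\theta,\theta'$ and all real $t$,

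$$
F_\theta\big((1-t)u_\theta+tu_{\theta'}\big)=F_{\theta'}\big((1-t)u_\theta+tu_{\theta'}\big). \tag{14}
$$

Then $E_{x|\theta}[(f_\theta-f_{\theta'})\Lambda^t]=0$ for all $t$. By uniqueness of the Laplace transform, $E_{x|\theta}[f_\theta-f_{\theta'}\mid\Lambda]=0$. Using (4),

$$
E_{x|\theta}[\chi(\theta,\theta',\Lambda)f_\theta]+E_{x|\theta'}[\chi(\theta',\theta,1/\Lambda)f_{\theta'}]=E_{x|\theta}[\chi(\theta,\theta',\Lambda)(f_\theta-f_{\theta'})]=0 .
$$

By Cauchy-Schwarz, both terms on the left converge absolutely and are $\mu$-integrable. Integrating against the symmetric measure $\mu$ gives $E[f_\theta(x)\psi]=0$. By (1) and Lemma 2,

$$
\overline W(\rho)\le E|F_\theta(u_\theta+w)-g(\theta)|^2. \tag{15}
$$

**Step 2: a smooth step function.** We may assume $\rho\ge8$, since otherwise $3Ne^{-\rho/8}>1/4$. Let $\Phi$ be the standard normal distribution function, and set

$$
S_0(t)=\Phi\big(\sqrt\rho\,(t-\tfrac12)\big),\qquad \alpha=S_0(0)\le\tfrac12e^{-\rho/8},\qquad \beta=S_0'(0)=\sqrt{\tfrac{\rho}{2\pi}}\,e^{-\rho/8}.
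$$

Define the entire function

$$
S(t)=\big(S_0(t)-\alpha-\beta t\big)+(2\alpha+\beta)(3t^2-2t^3).
$$

It satisfies $S(0)=S'(0)=0$ and $S(t)+S(1-t)=1$.

Let $\zeta=w_0/\sqrt\rho$, where $w_0$ is a standard complex Gaussian scalar. Lemma 2, applied to the indicator of $(\frac12,\infty)$ with $\kappa=\rho$, gives $\|S_0(\zeta)\|_2^2=\alpha$. Removing the first two Taylor terms does not increase this norm. Also,

$$
\|3\zeta^2-2\zeta^3\|_2^2=18/\rho^2+24/\rho^3\le21/\rho^2 .
$$

For $\rho\ge8$ it follows that

$$
\|S(\zeta)\|_2\le\sqrt\alpha+(2\alpha+\beta)\sqrt{21}/\rho\le1.5\,e^{-\rho/16}.
$$

Since $E|w_0|^{2k}=k!$ and $(k-2)!\le k!/2$ for $k\ge2$,

$$
E|S(\zeta)/\zeta^2|^2\le\tfrac12\rho^2\,\|S(\zeta)\|_2^2\le\tfrac32\rho^2e^{-\rho/8}. \tag{16}
$$

**Step 3: the functions $F_\theta$.** Write $v=(v_1,\dots,v_L)$ with $v_k\in\mathbb C^T$. For $\theta=(j,\xi)$, put $s=1-u_\theta\cdot v/\rho$ and

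$$
F_\theta(v)=g_j+\frac{S(s)}{s^2}\sum_{k\ne j}(g_k-g_j)\frac{v_k\cdot v_k}{\rho}.
$$

This function is entire. We check (14) for $\theta'=(j',\xi')$.

- If $j'=j$, both sides equal $g_j$.
- If $j'\ne j$, then on the line $s=t$ and $v_{j'}\cdot v_{j'}=t^2\rho$. The left side is $g_j+(g_{j'}-g_j)S(t)$. The right side is $g_{j'}+(g_j-g_{j'})S(1-t)$, which is the same.

At $v=u_\theta+w$, the variable $s$ has the law of $\zeta$ and depends only on block $j$ of $w$. The sum over $k\ne j$ is independent of it. Because $E|w_k\cdot w_k|^2=2T$, this sum has second moment at most $2N/\rho^2$. By (16),

$$
E_w|F_\theta(u_\theta+w)-g_j|^2\le3Ne^{-\rho/8}.
$$

Lemma 2 now supplies the functions $f_\theta$, and (15) gives the first inequality in (9).

**Step 4: the MMSE.** Let $Q_j$ be the law of $x$ given $j$, and let $Q$ be the law of pure noise. Then

$$
\int(dQ_j/dQ)^2\,dQ=\cosh(\rho/T)^T\le e^{\rho^2/(2T)} .
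$$

Their total variation distance is thus at most $\Delta=\frac12(e^{\rho^2/(2T)}-1)^{1/2}$. Any estimator with values in $[0,1]$ satisfies

$$
E_{Q_j}(\hat g-g_j)^2\ge E_Q(\hat g-g_j)^2-\Delta .
$$

Averaging over $j$ gives the second inequality in (9).

For (10), take $L=2$, $(g_1,g_2)=(0,1)$ and $T=\lfloor N/2\rfloor\ge N/3$, adding a zero coordinate if $N$ is odd. Then

$$
\overline W\big(8\ln(3N/\varepsilon)\big)\le\varepsilon,\qquad \mathrm{MMSE}(\sqrt T/2)\ge0.06>25\varepsilon .
$$

The ratio of these two SNRs gives the lower bound. The upper bound follows from $W\le\overline W$ and (7). ∎

### F. Proof of Proposition 4

Draw two independent lists, each of $n=\lfloor e^{N/20}\rfloor$ independent uniform vectors in $\{\pm N^{-1/2}\}^N$. By Hoeffding's inequality, all inner products between the two lists are at most $1/2$, except with probability $n^2e^{-N/8}\to0$.

Let $Q_0,Q_1$ be the two output mixtures at SNR $N/40$, and let $Q$ be the law of pure noise. By independence of the vectors,

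$$
E\int\Big(\frac{dQ_0}{dQ}-\frac{dQ_1}{dQ}\Big)^2dQ\le\frac{2e^{N/40}}n\to0 .
$$

For large $N$ we can therefore fix lists with both properties: all inner products between them are at most $1/2$, and $\int\min(dQ_0,dQ_1)\ge0.96$.

Divide each of the two intervals into $n$ equal cells, and assign one list to each interval. The MMSE of the interval label at SNR $N/40$ is at least $\frac14\int\min(dQ_0,dQ_1)\ge0.24$. The label differs from $\theta$ by at most $\delta$, so

$$
\mathrm{MMSE}(N/40)\ge(\sqrt{0.24}-\delta)^2\ge1/5 .
$$

Points in different intervals have $K\le e^{-\rho/8}$. In the ZZB, the double integral is thus at most $e^{-\rho/8}$ for $h'>\delta$. It is at most one for $h'\le\delta$, and it vanishes for $h'>1$. This proves the claim for the ZZB.

For a function (2), we apply (1) in two cases.

- If $|h|\le\delta$, the differences in (2) cancel within each interval. Take $f$ equal to the interval label. Then $E(\theta-f)^2\le\delta^2$.
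- If $|h|>\delta$, each point is linked to at most one other point, which lies in the other interval. Take $f$ equal to the posterior mean given $x$ and the linked pair, and $f=\theta$ at unlinked points. Then $E[f\psi]=0$. Writing $p=p(x,\theta)$ and $p'=p(x,\theta+|h|)$,

$$
E(\theta-f)^2=\iint\frac{h^2pp'}{p+p'}\,dx\,d\theta\le\frac12\iint\sqrt{pp'}\,dx\,d\theta\le e^{-\rho/8}.
$$

∎
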